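\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\mx}[1]{\lVert #1\rVert_{\max}}
\DeclareMathOperator{\rank}{rank}

\title{Rank of uniformly analytic kernels on neighboring hyper-cubes:\\
A short proof by packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Khan, Kandappan and Ambikasaran on the
rank of the interaction between two hyper-cubes in $\Rb^d$ that share a face of
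dimension $d'$. As in their proof, the $N$ sources lie on a uniform grid, and the
kernel continues analytically around a source to a radius proportional to its
distance from the target hyper-cube, with a bound proportional to the largest
matrix entry. For relative accuracy $\delta$ in the max norm we obtain rank
$\Oc(\log N\,\log^d(1/\delta))$ if $d'=0$ and
$\Oc(N^{d'/d}\log^{d-d'}(1/\delta))$ if $d'\ge1$. These bounds imply the original
ones and remove $N$ from the accuracy factor. The proof uses Cauchy's estimate in
one variable and a volume comparison. It needs neither a tree nor an
interpolation theorem, and all the interactions follow from one integral.
\end{abstract}

\section{Introduction}

Fast algorithms for $N$-body problems replace blocks of a kernel matrix
$K(i,j)=F(x_i,y_j)$ by matrices of low rank. For well separated clusters the rank
needed does not grow with $N$. For clusters that touch, the singularity of $F$
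along $y=x$ matters, and the rank depends on the dimension of the contact.

Khan, Kandappan and Ambikasaran~\cite[Theorems 3.6 and 3.7]{KKA} quantified this
in every dimension. Let the targets and the $N$ uniformly placed sources lie in
two equal hyper-cubes with a common face of dimension $d'$. Under an analytic
continuation assumption on $F$, their theorems provide a matrix $\tilde K$ with
$\mx{K-\tilde K}<\delta\mx{K}$ and
\begin{equation}\label{eq:KKA}
\rank\tilde K\in\Oc\Bigl(\Rc(N)\log^{d-d'}\frac{\Rc(N)}{\delta}\Bigr),
\qquad
\Rc(N)=\begin{cases}\log_{2^d}N, & d'=0,\\ N^{d'/d}, & 1\le d'\le d-1.\end{cases}
\end{equation}
The case $d'=0$ is the basis of their weak admissibility condition and of the
HODLR$d$D algorithm.

In this article we derive \eqref{eq:KKA}, in a sharper form, from a single
inequality. We use the continuation assumption as the proofs in~\cite{KKA} do,
with constants that are uniform over all length scales. (Without any uniformity
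\eqref{eq:KKA} is false; see Appendix~\ref{app:uniform}.) Take the grid spacing as
the unit of length and let $p$ be of order $\log(1/\delta)$. The inequality says
that a unit volume of sources at distance $t$ from the target hyper-cube
contributes $\Oc\bigl((p/(p+t))^d\bigr)$ to the rank. The two cases of
\eqref{eq:KKA} then reflect the fact that $\int^\infty t^{-1-d'}\,dt$ diverges
logarithmically for $d'=0$ and converges for $d'\ge1$.

\section{Existing works and novelty of this work}

Hackbusch, Khoromskij and Kriemann~\cite{HKK} treated adjacent intervals.
Kandappan, Gujjula and Ambikasaran treated $\log r$ in two dimensions~\cite{2D}
and $1/r$ in three dimensions~\cite{3D}, using multipole expansions and a separate
hierarchical subdivision for each type of contact. Their estimates exploit
harmonicity, and we do not claim to recover them.

The general proof in~\cite{KKA} builds an adaptive $2^d$ tree, counts its boxes
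level by level, applies the multivariate Chebyshev error bound of Glau and
Mahlstedt~\cite{GM} in each box, and divides the tolerance among the boxes. This
is done once for $d'=0$ and once for $d'\ge1$. The present proof differs as
follows.
\begin{itemize}
\item The tree and the enumeration of its boxes are replaced by a greedy choice of
expansion centers, whose number is bounded by comparing volumes. This step does
not depend on how the hyper-cubes meet.
\item The interpolation theorem is replaced by a geometric series.
\item The tolerance is not divided, because each entry is approximated only once.
\item The exponent $d-d'$ has a different origin. In~\cite{KKA} it comes from
interpolating in only $d-d'$ of the variables. The coefficients of such an
interpolant still depend on the other $d'$ coordinates of the source, so the
number of its terms does not bound the rank. We expand in all $d$ variables and
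obtain the exponent by leaving the first $p$ layers of sources uncompressed.
\end{itemize}

Singh and Ambikasaran~\cite{SA} bound the expected rank for random particles. They
take the far-field lemma of~\cite{KKA} as an input, and charge each sub-cube the
smaller of the far-field rank and its number of particles. Our treatment of the
first $p$ layers is a form of the same economy.

The ingredients of our proof are classical. Taylor expansion of well separated
interactions is standard~\cite{BGH,Tyr}. Pieces whose size is proportional to
their distance from a closed set go back to Whitney~\cite{Whi}, and the boxes
of~\cite{KKA} are of this kind. Choosing the largest piece first is the selection
rule of Vitali's covering lemma. Counting well spaced points by an integral of the
local length scale is Ruppert's argument for the size of a graded mesh~\cite{Rup}.
Our contribution is to combine these into the rank inequality \eqref{eq:main},
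which we have not seen elsewhere.

\medskip
\noindent\fbox{\textbf{\textit{Main highlights of this article:}}}
\begin{enumerate}
\item Under the uniform continuation assumption, one elementary inequality covers
the far-field, vertex-sharing and hyper-surface-sharing interactions in all
dimensions.
\item For uniform sources it gives \eqref{eq:KKA} with explicit constants and with
$\log(1/\delta)$ in place of $\log(\Rc(N)/\delta)$.
\end{enumerate}

\noindent\textbf{\textit{Outline of the article.}}
Section~\ref{sec:prelim} fixes the setting and states the theorems, and
Section~\ref{sec:proof} proves them. The two appendices discuss the continuation
assumption and are not used in the proof.

\section{Preliminaries}\label{sec:prelim}

We write $|z|=\max_k|z_k|$ for $z\in\Cb^d$, and $\mx{A}=\max_{i,j}|A(i,j)|$ for a
matrix $A$.

\begin{itemize}
\item \textbf{Source hyper-cube.} There are $N=n^d$ sources $y_1,\dots,y_N$, with
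$n\ge2$, in the interior of a hyper-cube $Y$. We choose coordinates and the unit
of length so that $Y=[0,n]^d$. The sources are \emph{uniform} if each of the $n^d$
open unit cells of $Y$ contains one of them. This includes the uniform grid.

\item \textbf{Target hyper-cube.} The targets $x_1,\dots,x_T$ are arbitrary points
in the interior of a translate $X$ of $Y$. The interiors of $X$ and $Y$ are
disjoint.

\item \textbf{Kernel matrix.} $K\in\Rb^{T\times N}$ has entries
$K(i,j)=F(x_i,y_j)$. We suppose that $K\ne0$.

\item \textbf{Distance function.} For $y\in Y$ let
$t(y)=\min\{n,\ \min_{x\in X}|x-y|\}$. By the triangle inequality,
$t(y)\le t(c)+|y-c|$ for all $y,c\in Y$.

\item \textbf{Uniform analytic continuation assumption (A).} There are constants
$0<\eta\le1$ and $\mu\ge1$ with the following property. For every target $x$ and
every source $c$ with $t(c)\ge2$, there is a holomorphic function on the polydisc
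\[
\{z\in\Cb^d:\ |z-c|<\eta\,t(c)\}
\]
that has modulus at most $\mu\mx{K}$ and agrees with $F(x,\cdot)$ where the
polydisc meets the interior of $Y$.
\end{itemize}

The following standard estimate is all the approximation theory we need.

\begin{lemma}\label{lem:taylor}
Let $f$ be holomorphic with $|f|\le M$ on $\{z\in\Cb^d:|z-c|<R\}$, and let $P$ be
its Taylor polynomial at $c$ of total degree less than $p$. Then
$|f(y)-P(y)|\le2^{1-p}M$ for $|y-c|\le R/2$.
\end{lemma}

\begin{proof}
The function $f(c+\zeta(y-c))=\sum_k a_k\zeta^k$ is holomorphic and bounded by $M$
in the disc $|\zeta|<2$. Cauchy's estimate gives $|a_k|\le2^{-k}M$, and
$f(y)-P(y)=\sum_{k\ge p}a_k$.
\end{proof}

\begin{tcolorbox}[colback=white,colframe=black!75,title=Main theorems]
Let the sources be uniform and let (A) hold. For $0<\delta<1$ put
\begin{equation}\label{eq:p}
p=\lceil\log_2(4\mu/\delta)\rceil,\qquad C=(9/\eta)^d .
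\end{equation}
There is a matrix $\tilde K$ with $\mx{K-\tilde K}<\delta\mx{K}$ whose rank is
bounded as follows.

\begin{theorem}\label{thm:vertex}
If $X\cap Y$ is a vertex, then
\[
\rank\tilde K\le p^d\bigl(1+Cd\,\log(1+N^{1/d}/p)\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:face}
If $X\cap Y$ is a common face of dimension $d'\in\{1,\dots,d-1\}$, then
\[
\rank\tilde K\le(1+Cd)\,N^{d'/d}\,p^{\,d-d'}.
\]
\end{theorem}
\end{tcolorbox}

\begin{remark}
In asymptotic statements $d$, $\eta$ and $\mu$ are fixed and $\delta\le1/2$. Then
$p\in\Oc(\log(1/\delta))$, so both ranks lie in
$\Oc(\Rc(N)\log^{d-d'}(1/\delta))$. This implies \eqref{eq:KKA}, since
$\Rc(N)\ge1$. The bound \eqref{eq:KKA} follows even if $\mu$ grows like a fixed
power of $\Rc(N)$.
\end{remark}

\begin{remark}[The hypotheses used in~\cite{KKA} imply (A)]
In~\cite{KKA}, $F(x,\cdot)$ is real analytic away from $X$. The proofs there cover
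$\{t\ge2\}$ by boxes $V\subset Y$, where $s\le t\le2s$ on a box of side $s$. They
take $F(x,\cdot)$ to be holomorphic and bounded by $M$ on the product of the
Bernstein ellipses over the sides of $V$. The parameter $\rho>1$ of the ellipses
and the bound $M$ are common to all boxes and targets, and $\rho$ and $M/\mx{K}$
are absorbed in the constant of \eqref{eq:KKA}.

The ellipse over a side $[a,b]$ is
$\{\zeta:|\zeta-a|+|\zeta-b|<s(\rho+\rho^{-1})/2\}$. By the triangle inequality it
contains the open disc of radius $s(\rho+\rho^{-1}-2)/4$ about each point of
$[a,b]$. Since $s\ge t(c)/2$ for $c\in V$, assumption (A) holds with
\[
\eta=\min\{1,(\rho+\rho^{-1}-2)/8\},\qquad \mu=\max\{1,M/\mx{K}\}.
\]
The agreement with $F(x,\cdot)$ at points outside $V$ follows from the identity
theorem.
\end{remark}

\section{Rank growth of all the interactions in $d$ dimensions}\label{sec:proof}

We begin with an inequality that holds for every position of $X$ and of the
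sources.

\begin{proposition}\label{prop:main}
Let (A) hold, let $0<\delta<1$, and define $p$ and $C$ by \eqref{eq:p}. There is a
matrix $\tilde K$ with $\mx{K-\tilde K}<\delta\mx{K}$ and
\begin{equation}\label{eq:main}
\rank\tilde K\le\#\{j:t(y_j)<p\}+C\int_Y\Bigl(\frac{p}{p+t(y)}\Bigr)^d dy .
\end{equation}
\end{proposition}

\begin{proof}
Keep the columns of the sources with $t<p$ unchanged. Among the other sources
choose one, $c$, with the largest value of $t$. Remove, as a group with center
$c$, all of them that satisfy $|y-c|\le\eta t(c)/2$. Repeat with the remaining
sources until none is left.

In the columns of the group with center $c$, replace $F(x_i,\cdot)$ by its Taylor
polynomial at $c$ of degree less than $p$. This defines $\tilde K$. As
$t(c)\ge p\ge2$, assumption (A) and Lemma~\ref{lem:taylor} show that each entry
changes by at most $2^{1-p}\mu\mx{K}<\delta\mx{K}$. Within a group, every row is a
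combination of the same monomials $(y-c)^\alpha$, of which there are at most
$p^d$. So each group adds at most $p^d$ to the rank.

It remains to count the groups. If the center $c'$ is chosen after $c$, then
\[
|c-c'|>\eta t(c)/2\ge\eta t(c)/4+\eta t(c')/4 .
\]
Hence the sets $Q_c=\{y\in Y:|y-c|\le\eta t(c)/4\}$ are disjoint. Since $c\in Y$
and $t(c)\le n$, the volume of $Q_c$ is at least $(\eta t(c)/4)^d$. On $Q_c$ we
have $p+t(y)\le2t(c)+|y-c|\le9t(c)/4$. Therefore
$\int_{Q_c}(p+t)^{-d}\,dy\ge(\eta/9)^d=1/C$, and the number of groups is at most
$C\int_Y(p+t)^{-d}\,dy$.
\end{proof}

\subsection{Rank growth of far-field domains}

If $X$ and $Y$ are at least one hyper-cube apart, then $t\equiv n$. The first term
of \eqref{eq:main} is $0$ if $p\le n$, and is $n^d<p^d$ otherwise. The integral is
at most $p^d$. So $\rank\tilde K\le(1+C)p^d$, which is the familiar far-field
bound~\cite[Lemma 4.1]{KKA}.

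\subsection{Rank growth of vertex-sharing and hyper-surface-sharing domains}

\begin{proof}[Proof of Theorems~\ref{thm:vertex} and~\ref{thm:face}]
Let $m=d-d'$, with $d'=0$ for a vertex. By symmetry we may take
$X=[-n,0]^m\times[0,n]^{d'}$, so that $t(y)$ is the largest of the first $m$
coordinates of $y$. At most $n^{d'}p^m$ sources have $t<p$. For $0\le s\le n$ the
set $\{t\le s\}$ has volume $n^{d'}s^m$, and $ms^{m-1}\le d\,(p+s)^{m-1}$. Thus
\eqref{eq:main} gives
\[
\rank\tilde K
\le n^{d'}p^m+Cn^{d'}p^d\int_0^n\frac{ms^{m-1}}{(p+s)^d}\,ds
\le n^{d'}p^m+Cd\,n^{d'}p^d\int_0^n\frac{ds}{(p+s)^{1+d'}} .
\]
The last integral equals $\log(1+n/p)$ if $d'=0$, and is at most $p^{-d'}$ if
$d'\ge1$.
\end{proof}

\begin{remark}
Uniformity of the sources was used only to count those with $t<p$. The argument
applies without change to a complex-valued kernel, with $\tilde K$ complex.
\end{remark}

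\subsection{Specific results for 1D, 2D and 3D}

Table~\ref{tab} lists the bounds in the lowest dimensions.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Interaction & $d=1$ & $d=2$ & $d=3$\\ \hline
Far-field & $\Oc(p)$ & $\Oc(p^2)$ & $\Oc(p^3)$\\ \hline
Vertex-sharing & $\Oc(p\log N)$ & $\Oc(p^2\log N)$ & $\Oc(p^3\log N)$\\ \hline
Edge-sharing & -- & $\Oc(pN^{1/2})$ & $\Oc(p^2N^{1/3})$\\ \hline
Face-sharing & -- & -- & $\Oc(pN^{2/3})$\\ \hline
\end{tabular}
\caption{Rank bounds for uniform sources under (A), where
$p\in\Oc(\log(1/\delta))$.}
\label{tab}
\end{table}

\section{Conclusion}

Under the uniform continuation assumption, the rank theorems behind HODLR$d$D
follow from a Taylor estimate, a packing argument and a one-dimensional integral.
The type of contact enters only in that integral. For fixed accuracy and uniform
sources, the rank is $\Oc(\log N)$ for a shared vertex and $\Oc(N^{d'/d})$ for a
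shared face of dimension $d'\ge1$, with no further logarithmic factors.

\appendix

\section{The assumption for the standard kernels}\label{app:kernels}

Here $X$ and $Y$ are touching hyper-cubes of a fixed physical size, and lengths,
including $t$, are in physical units. Let $F(x,y)=\phi(\|x-y\|_2)$ with $\phi$
holomorphic in the right half-plane, and take $\eta=1/(4\sqrt d)$. For a target
$x$ and a source $c$ put $r=\|x-c\|_2\ge t(c)$. If $|z-c|<\eta t(c)$, then
$\|z-c\|_2<r/4$, so $q=\sum_k(z_k-x_k)^2$ satisfies
\[
|q-r^2|\le2r\cdot r/4+r^2/16=9r^2/16 .
\]
The principal root $\zeta=\sqrt q$ is therefore holomorphic in $z$, and
$|\zeta-r|=|q-r^2|/|\zeta+r|\le9r/16$. The required continuation is $\phi(\zeta)$.

Note that $\phi(r)$ is an entry of $K$. For $\phi(r)=1/r$ we thus get (A) with
$\mu=16/7$. The eight kernels listed in~\cite{KKA} are
\[
1/r,\quad \log r,\quad e^{ir}/r,\quad H_2^{(1)}(r),\quad r,\quad \sin r,\quad
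(1+r)^{-1/2},\quad e^{-r}.
\]
Near $0$ each is bounded or asymptotic to a nonzero multiple of $\log\zeta$,
$\zeta^{-1}$ or $\zeta^{-2}$. As $r$ is bounded above, it follows that
$|\phi(\zeta)|\le C_\phi(1+|\phi(r)|)$ for some constant $C_\phi\ge1$. Hence (A)
holds with $\mu=C_\phi(1+1/\mx{K})$.

This value stays bounded as $N\to\infty$. Indeed, the distances from any target to
the points of $Y$ fill an interval whose length is bounded below. The distances to
uniform sources are $\Oc(1/n)$-dense in that interval, and $\phi$ is continuous
with isolated zeros. So $\mx{K}$ is bounded below for large $N$.

\section{Uniformity cannot be omitted}\label{app:uniform}

The assumption displayed in~\cite[Section 3]{KKA} asks only that, for each pair of
disjoint compact hyper-cubes, $F$ have a bounded continuation to some product of
Bernstein ellipses. Uniformity of the constants enters in the proofs there. By
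compactness, every real analytic function on $\Omega=\{(x,y):x\ne y\}$ satisfies
the displayed assumption. The next statement shows that this alone does not
imply~\eqref{eq:KKA}.

\begin{proposition}
Let $0\le d'<d$, $Y=[0,1]^d$ and $X=[-1,0]^{d-d'}\times[0,1]^{d'}$. There is a
bounded real analytic function $F$ on $\Omega$ with the following property. For
each integer $k\ge2$, with $N=2^{dk^2}$ sources on the midpoint grid of $Y$ and a
suitable set of at most $N$ targets, $\mx{K-\tilde K}<\frac12\mx{K}$ implies
$\rank\tilde K\ge\frac{15}{64}N^{1-1/k}$.
\end{proposition}

\begin{proof}
The open cube $(2^{-k},2^{1-k})^d$ contains $L=N^{1-1/k}$ sources, and $L$ is a
power of two. Choose $L$ distinct targets within distance $2^{-k}$ of the origin.
To these $L^2$ pairs of a target and a source assign the entries of a Hadamard
matrix $H$, that is, a $\pm1$ matrix with $HH^T=LI$.

The pairs for different $k$ are distinct and accumulate only at $(0,0)$, so they
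form a closed discrete subset of $\Omega$. By Tietze's theorem the assigned values
extend to a continuous $G:\Omega\to[-1,1]$. A continuous function on an open
subset of Euclidean space is a uniform limit of real analytic
functions~\cite{Whi}. Choose a real analytic $F$ with $|F-G|\le1/4$ on $\Omega$.

Now $\mx{K}\le5/4$, so $\tilde K$ has an $L\times L$ sub-matrix $B$ with
$\mx{B-H}\le5/8+1/4=7/8$. All singular values of $H$ equal $\sqrt L$, so the
Eckart--Young theorem in the Frobenius norm gives
\[
(L-\rank B)\,L\le\|B-H\|_{\mathrm F}^2\le\tfrac{49}{64}L^2 .
\]
Hence $\rank\tilde K\ge\rank B\ge15L/64$.
\end{proof}

\end{document}
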